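# A MULTILEVEL POPOV METHOD AND A SHARP SMOOTHNESS THRESHOLD FOR MONOTONE VARIATIONAL INEQUALITIES IN UMD BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone variational inequalities on bounded closed convex subsets of a UMD Banach space of cotype $q$, for operators with a bounded, $\nu$-Hölder derivative, $0<\nu\le1$. We construct a Popov-type method that uses operator values only. After $N$ evaluations its gap is $O(1/N)$ if $\nu>(q-2)/(q+1)$, and at most $N^{-\nu-(2+\nu)/q+o(1)}$ otherwise. With $q$ taken as the infimum of the cotypes, these exponents are optimal among deterministic methods on the unit ball of every infinite-dimensional UMD space. Thus a Lipschitz derivative restores the Hilbert space rate in all UMD spaces, and no smaller Hölder exponent does. The projection step is an explicit convex minimization in subspaces of $L_q$, $q>2$. In general UMD spaces it is obtained nonconstructively.

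**Keywords.** Popov's method; Variational inequality problem; Monotone mapping; UMD space; Oracle complexity.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space, $E^*$ is its dual and $\langle x,f\rangle$ stands for $f(x)$. Given a nonempty closed convex set $C\subset E$ and a mapping $A:C\to E^*$, the *variational inequality problem* (VIP) asks for a point $z\in C$ with
$$\langle u-z,Az\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$
For bounded $C$, the accuracy of $x\in C$ is measured by
$$\operatorname{Gap}(x)=\sup_{u\in C}\langle x-u,Ax\rangle\quad\text{or}\quad\operatorname{Gap}_w(x)=\sup_{u\in C}\langle x-u,Au\rangle .$$
If $A$ is monotone, then $\operatorname{Gap}_w\le\operatorname{Gap}$.

In a Hilbert space, Korpelevich's *extragradient method* [1] solves monotone Lipschitz problems with two evaluations of $A$ per step. Popov [2] saved one of them by reusing the previous value:
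$$x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad y_{n+1}=P_C(x_{n+1}-\lambda Ay_n).\tag{1.2}$$
Malitsky and Semenov [3] showed that one projection onto $C$ per step is enough. Sunthrayuth, Rehman and Kumam [4] carried this method over to 2-uniformly convex, uniformly smooth spaces, with a step size that does not involve the Lipschitz constant.

The assumption of 2-uniform convexity also underlies the quantitative theory. Nemirovski [5] obtained the rate $O(1/N)$ from a strongly convex distance generating function, and this rate is optimal in Hilbert spaces [6, 7]. The assumption excludes $L_q$ and $W^{1,q}$ for $q>2$, where the same argument gives only $O(N^{-2/q})$.

For bilinear box-simplex games, Sherman [8] avoided strong convexity by using the entries of the matrix; see also [9]. For convex minimization on $\ell_q$ balls, Guzmán and Nemirovski [10] proved that the geometry does slow down every method when the gradient is merely Lipschitz. Higher smoothness has mainly been exploited by methods that evaluate derivatives of $A$; see Zhang et al. [11] for the complexity of such methods in Euclidean spaces.

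This leads to the following question. *Can a method of the kind studied in [4], using only values of a nonlinear operator, keep the Hilbert space rate without 2-uniform convexity?*

We answer it for UMD spaces, a class that contains the reflexive Lebesgue, Sobolev and Schatten spaces. Put
$$\theta(\nu,q)=\nu+\frac{2+\nu}{q},\qquad\text{so that}\qquad\theta(\nu,q)>1\iff\nu>\frac{q-2}{q+1}.\tag{1.3}$$
Let $E$ be an infinite-dimensional UMD space and let $q_E$ be the infimum of its cotypes. Consider monotone operators with a bounded $\nu$-Hölder derivative on the unit ball. We prove that the best worst-case gap of a deterministic method after $N$ evaluations is
$$N^{-\min\{1,\ \theta(\nu,q_E)\}+o(1)},\tag{1.4}$$
and that it has exact order $1/N$ when $\theta(\nu,q_E)>1$. The $q$-Laplacian lies above the threshold for every $q>2$.

Several ingredients have precedents.

- Our correction term is the forward-reflected form of (1.2) studied by Malitsky and Tam [12].
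- Recovering feedback from operator values at running means was used by Cai, Luo, Wei and Zheng [13] for linear utilities, and it is related to anchoring [14].
- Passing from martingale inequalities to deterministic strategies is a known principle [15]. Foster, Rakhlin and Sridharan [16] applied it to online learning in UMD spaces.
- Controlling Rademacher sums through the smoothness of an operator family follows Hytönen and Veraar [17].

The new elements are a nested averaging scheme, which confines the queries of each block of steps to a small region, and a smooth monotone operator showing that the resulting exponent is optimal.

Section 2 collects the tools. Section 3 presents the algorithm and its rate, and Section 4 gives examples and the lower bounds.

## 2. PRELIMINARIES

Fix $q\in[2,\infty)$ and let $(\varepsilon_t)$ be independent random signs. For a finite family $(d_t)$ in $E$, write
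$$[\![(d_t)]\!]=\Big(\mathbb E\Big\|\sum_t\varepsilon_td_t\Big\|^q\Big)^{1/q}.$$
By Jensen's inequality, passing to a subfamily does not increase this quantity.

**Definition 2.1.** [18] The space $E$

(1) has *cotype* $q$ with constant $c$ if $\sum_t\|d_t\|^q\le c^q[\![(d_t)]\!]^q$ for all finite families;

(2) is a *UMD space* if there is $\beta$ such that
$$\mathbb E\Big\|\sum_t\pm d_t\Big\|^q\le\beta^q\,\mathbb E\Big\|\sum_td_t\Big\|^q$$
for all choices of signs and all finite $E$-valued $L_q$-martingales $(y_t)_{t\ge1}$, where $d_1=y_1$ and $d_t=y_t-y_{t-1}$.

Property (2) does not depend on $q$. Closed subspaces of $L_q$ are UMD and have cotype $q$.

**Lemma 2.2.** [18, 19] *A UMD space $E$ is reflexive and has $q_E<\infty$. Suppose that it is infinite-dimensional, and let $r\in\{2,q_E\}$ and $r'=r/(r-1)$. Then for every $k$ there are $e_1,\dots,e_k\in E^*$ such that*
$$\|v\|_{r'}\le\Big\|\sum_iv_ie_i\Big\|\le2\|v\|_{r'},\quad\forall v\in\mathbb R^k.$$

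For $r=2$ this is Dvoretzky's theorem. For $r=q_E$ it is the Maurey–Pisier theorem applied to $E^*$. Indeed, UMD spaces are $K$-convex, so the supremum of the types of $E^*$ is $q_E'$.

**Lemma 2.3.** *Let $(d_t)$ and $(d_t')$ be finite families in $E$.*

(i) *If $S:E\to E^*$ is bounded and linear, then $\sum_t|\langle d'_t,Sd_t\rangle|\le\|S\|\,[\![(d'_t)]\!]\,[\![(d_t)]\!]$.*

(ii) *If $E$ has cotype $q$ and the index sets $I$ are disjoint, then $\sum_I[\![(d_t)_{t\in I}]\!]^q\le c^q[\![(d_t)]\!]^q$.*

*Proof.* (i) After changing the signs of the $d_t'$, the sum equals $\mathbb E\langle\sum\varepsilon_td'_t,S\sum\varepsilon_td_t\rangle$. Apply the Cauchy–Schwarz inequality and use $q\ge2$.

(ii) Apply the cotype inequality to the vectors $\sum_{t\in I}\varepsilon_td_t$ and take expectations. □

**Definition 2.4.** Let $0<\nu\le1$, $L>0$ and $M\ge0$. A mapping $A:C\to E^*$ is

(1) *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$;

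(2) *$(\nu,L,M)$-smooth* if there are bounded linear operators $A'(x):E\to E^*$ such that, for all $x,y\in C$,
$$Ay-Ax=\int_0^1A'(x+s(y-x))(y-x)\,ds,$$
$$\|A'(x)\|\le L,\qquad\|A'(x)-A'(y)\|\le M\|x-y\|^\nu .$$

## 3. MAIN RESULT

We work under the following assumptions.

- (A1) $E$ is a UMD space of cotype $q\in[2,\infty)$, with constants $\beta$ and $c$.
- (A2) $C\subset E$ is closed and convex, with diameter $R\in(0,\infty)$.
- (A3) $A:C\to E^*$ is monotone and $(\nu,L,M)$-smooth.

Replacing $A$ by $x\mapsto RA(x_0+Rx)$, with $x_0\in C$, preserves gaps and changes $(L,M)$ into $(LR^2,MR^{2+\nu})$. We therefore assume that $0\in C$ and $R=1$.

### 3.1. A tree of time intervals

Fix $N\ge1$. Put $n_j=2^{j(j+1)}$ and choose $J\ge1$ with $n_{J-1}\le N<n_J$. Set
$$b_j=4^j\quad(1\le j<J),\qquad b_J=\lfloor N/n_{J-1}\rfloor,\qquad b_{J+1}=1,\qquad n=b_1\cdots b_J .$$
Then $N/2\le n\le N$.

Let $\mathcal I_0$ consist of the *root* $\{1,\dots,n\}$. Obtain $\mathcal I_j$ by cutting each member of $\mathcal I_{j-1}$ into $b_j$ consecutive intervals of equal length, its *children*. The members of $\mathcal I_J$ are singletons, and we write $t$ for $\{t\}$. The member of $\mathcal I_j$ containing $t$ is denoted by $I_j(t)$.

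For an interval $I$ with children $I_1,\dots,I_b$, define
$$\alpha_i=\min\{1,i/\sqrt b\},\qquad\sigma_i=\alpha_1+\dots+\alpha_i,\qquad\gamma_i=\alpha_i/\sigma_i,$$
$$a_{I_i}=\alpha_ia_I,\qquad\mu_{I_i}=\gamma_i\mu_I,$$
starting from $a=\mu=1$ at the root.

**All means over time below are taken with the weights $a_t$.** Put $W_I=\sum_{t\in I}a_t$ and $W=\sum_{t\le n}a_t$. Siblings have identical subtrees, so $W_{I_i}=\alpha_iW_I/\sigma_b$.

Finally, let $\nu'=\min\{\nu,q-2\}$, define $\kappa\in(1,\infty]$ by $1/\kappa=1-(2+\nu')/q$, and put
$$H_j=\big\|(a_I\mu_I^\nu)_{I\in\mathcal I_j}\big\|_{\ell_\kappa},\qquad\Lambda_N=\sum_{j=0}^J2^jb_{j+1}H_j .$$

**Lemma 3.1.** *We have $W\ge N/8$. If $\theta=\theta(\nu,q)>1$, then $\sup_N\Lambda_N<\infty$. If $\theta\le1$, then $\Lambda_N\le N^{1-\theta+o(1)}$.*

*Proof.* Since $\sum_i(1-\alpha_i)\le\sqrt b/2$, we get
$$W\ge n\prod_{j\le J}\Big(1-\frac1{2\sqrt{b_j}}\Big)\ge\frac n4\ge\frac N8 .$$
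From $\alpha_k\ge(k/i)\alpha_i$ for $k\le i$ we obtain $\gamma_i\le2/i$. Hence
$$\alpha_i\gamma_i^\nu\le2\max\{i,\sqrt b\}^{-\nu}.$$
Moreover, $H_j=h(b_1)\cdots h(b_j)$, where $h(b)=\|(\alpha_i\gamma_i^\nu)_{i\le b}\|_{\ell_\kappa}$.

If $\theta>1$, then $\eta=(\nu-1/\kappa)/2$ is positive and $h(b)\le Kb^{-\eta}$ for some $K=K(\nu,q)$. Thus $H_j\le K^j2^{-\eta j(j-1)}$. As $b_{j+1}\le4^{j+1}$, the sums $\Lambda_N$ are bounded.

If $\theta\le1$, then $1/\kappa-\nu=1-\theta\ge0$. Comparison with the harmonic sum gives $h(b)\le2(1+\log b)b^{1-\theta}$. Therefore $\Lambda_N\le N^{1-\theta}\exp(O(J\log(J+1)))$, and $J\le1+\sqrt{\log_2N}$. □

### 3.2. The projection step

Consider a path $y_0=0,y_1,\dots,y_{n+1}$ in $C$, with increments $d_t=y_t-y_{t-1}$. For an integer interval $I=(\ell,r]$, put $\omega_I=\max_{t\in I}\|y_t-y_\ell\|$. Define
$$\rho=[\![(d_t)_{t\le n+1}]\!],\qquad\Gamma=\rho^q+\sum_{j=0}^J2^{-j}\sum_{I\in\mathcal I_j}\omega_I^q .\tag{3.1}$$
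Note that $\Gamma$ is a continuous convex function of the path.

The next notion takes over the role of the generalized projection in [4].

**Definition 3.2.** A *projection rule with constant $K_0$* is a family of maps $P_t:(E^*)^t\to C$, $1\le t\le n$, with the following property. For all $w_1,\dots,w_n\in E^*$ and $u\in C$, the path given by $y_t=P_t(w_1,\dots,w_t)$ and $y_{n+1}=u$ satisfies
$$\sum_{t=1}^n\langle y_t-u,w_t\rangle+\Gamma\le K_0 .\tag{3.2}$$

A projection rule does not involve $A$.

**Lemma 3.3.** *Under (A1) and (A2), there is a projection rule with $K_0=\beta^q+2(2c\beta)^q$.*

*Proof.* Regard $P=(P_t)$ as a point of $C^D$, where $D=\bigcup_{t\le n}(E^*)^t$. This space is compact in the product of the weak topologies. For $z=(w_1,\dots,w_n,u)$, let $f(P,z)$ be the left side of (3.2). It is a continuous convex function of $n$ coordinates of $P$, so $\{P:f(P,z)\le K_0\}$ is closed. It therefore suffices to satisfy (3.2) for all $z$ in a given finite set $Z$.

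Only finitely many coordinates of $P$ now matter, and we restrict them to the convex hull of the points $u$ occurring in $Z$. By the finite-dimensional minimax theorem, it is enough to find, for each probability distribution on $Z$, some $P$ with $\mathbb Ef(P,z)\le K_0$.

Take $y_t=\mathbb E[u\mid w_1,\dots,w_t]$, defined arbitrarily on histories of probability zero. Then $\mathbb E\langle y_t-u,w_t\rangle=0$, and $y_1,\dots,y_n,u$ is a martingale in the unit ball. Hence $\mathbb E\rho^q\le\beta^q$. For each $j$, Doob's maximal inequality, cotype and the UMD property give
$$\mathbb E\sum_{I\in\mathcal I_j}\omega_I^q\le2^q\,\mathbb E\sum_{(\ell,r]\in\mathcal I_j}\|y_r-y_\ell\|^q\le(2c\beta)^q .$$
Summing with the factors $2^{-j}$ gives the claim. □

In subspaces of $L_q$ the rule can be written down. We use a diagonal weight in the spirit of AdaGrad [20] and the pathwise form of Doob's inequality [21].

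Put $\psi(y)=4^q\|y\|^q$, $s_0=0$ and, pointwise, $s_t=(d_1^2+\dots+d_t^2)^{1/2}$. For $I=(\ell,r]$, write $\xi_t=\|y_t-y_\ell\|$ and $\xi_t^*=\max_{\ell\le k\le t}\xi_k$. For $t\in I$, define
$$\Phi_{t,I}(y)=\begin{cases}\psi(y),&t=r,\\[2pt] \langle y,\psi'(y_\ell)\rangle+q\displaystyle\int_0^{\|y-y_\ell\|}\max\{\xi^*_{t-1},\tau\}^{q-1}d\tau,&t<r,\end{cases}$$
and
$$\Phi_t(y)=\psi(y)+\int s_{t-1}^{q-2}y^2+\sum_{j=0}^J2^{-j}\Phi_{t,I_j(t)}(y).$$
The function $\Phi_t$ is convex and continuous, and it is determined by $y_0,\dots,y_{t-1}$.

**Lemma 3.4.** *Let $E$ be a closed subspace of $L_q$ with $q>2$, and assume (A2). There are $K_0,K_1>0$, depending only on $q$, such that*
$$y_t=\operatorname*{argmin}_{y\in C}\big\{\langle y,w_1+\dots+w_t\rangle+K_1\Phi_t(y)\big\}\tag{3.3}$$
*is a projection rule with constant $K_0$.*

*Proof.* Below, $K$ denotes constants depending only on $q$. The minimizer exists by weak compactness, and optimality provides $\zeta_t\in\partial\Phi_t(y_t)$ with $\langle d_{t+1},w_1+\dots+w_t+K_1\zeta_t\rangle\ge0$. Hence
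$$\sum_{t=1}^n\langle y_t-u,w_t\rangle=-\sum_{t=1}^n\langle d_{t+1},w_1+\dots+w_t\rangle\le K_1X,\qquad X=\sum_{t=1}^n\langle d_{t+1},\zeta_t\rangle .$$
It suffices to prove $X\le K-\Gamma/K$. We split $\zeta_t$ by the sum rule and estimate each contribution to $X$. We use $\psi'(0)=0$ and the following consequence of Clarkson's inequality:
$$\langle y-x,\psi'(x)\rangle\le\psi(y)-\psi(x)-2^q\|y-x\|^q .\tag{3.4}$$

(a) By (3.4), the term $\psi$ contributes at most $4^q-\sum_{t\le n+1}\|d_t\|^q$.

(b) Put $s=s_{n+1}$ and $Q=\sum_{t=1}^ns_{t-1}^{q-2}d_{t+1}^2$. We have $2y_td_{t+1}=y_{t+1}^2-y_t^2-d_{t+1}^2$, and $s_t$ is nondecreasing. Summation by parts gives, pointwise,
$$\sum_{t=1}^n2s_{t-1}^{q-2}y_td_{t+1}\le s^{q-2}u^2-Q .$$
Since $s_{t+1}\le s_{t-1}+|d_t|+|d_{t+1}|$, we also have
$$s^q\le\frac q2\sum_{t=0}^ns_{t+1}^{q-2}d_{t+1}^2\le K\Big(Q+\sum_{t\le n+1}|d_t|^q\Big).$$
Apply Young's inequality to $s^{q-2}u^2$, integrate, and use Khintchine's inequality $\rho^q\le K\int s^q$. The quadratic term then contributes at most $K-\rho^q/K+\sum_{t\le n+1}\|d_t\|^q$.

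(c) Fix $j$. The parts of $\Phi_{t,I_j(t)}$ involving $\psi$ contribute
$$\sum_{(\ell,r]\in\mathcal I_j}\langle y_r-y_\ell,\psi'(y_\ell)\rangle+\langle d_{n+1},\psi'(y_n)\rangle\le4^q-2^q\sum_{(\ell,r]\in\mathcal I_j}\|y_r-y_\ell\|^q .$$
A subgradient of the integral part at $y_t$ is $q(\xi_t^*)^{q-1}$ times a subgradient of $\|\cdot-y_\ell\|$. So on $I=(\ell,r]$ these parts contribute at most
$$\sum_{\ell<t<r}q(\xi_t^*)^{q-1}(\xi_{t+1}-\xi_t).$$
Put $V_t=q(\xi_t^*)^{q-1}\xi_t-(q-1)(\xi_t^*)^q$. The $t$-th summand is at most $V_{t+1}-V_t$. This is an equality if $\xi_{t+1}\le\xi_t^*$, and otherwise it follows from the convexity of $\tau^q$. As $V_{\ell+1}\ge0$, Young's inequality bounds the sum by $V_r\le2^{q-1}\xi_r^q-\omega_I^q/2$. Level $j$ therefore contributes at most $2^{-j}\big(4^q-\frac12\sum_{I\in\mathcal I_j}\omega_I^q\big)$.

Adding (a), (b) and (c) gives $X\le K-\Gamma/K$. □

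### 3.3. The algorithm and its rate

---

**Algorithm 1** Multilevel Popov method

**Step 0:** Choose $N$, $\lambda>0$ and a projection rule. Set $y_0=0$, $\delta_0=0$ and $F_{\rm root}=A$. Perform Steps 1–3 for $t=1,\dots,n$.

**Step 1:** Going down the tree, for each child $I_i$ of an interval $I$ such that $I_i$ begins at $t$, define
$$F_{I_i}(y)=\frac1{\gamma_i}\Big[F_I\big((1-\gamma_i)m_{i-1}+\gamma_iy\big)-(1-\gamma_i)v_{i-1}\Big],\quad y\in C.\tag{3.5}$$
Here $m_k$ and $v_k$ are the means of $y_s$ and $g_s$ over $s\in I_1\cup\dots\cup I_k$. Since $\gamma_1=1$, the case $i=1$ reads $F_{I_1}=F_I$.

**Step 2:** Compute
$$h_t=F_t(y_{t-1}),\qquad w_t=\lambda(a_th_t+\delta_{t-1}),\qquad y_t=P_t(w_1,\dots,w_t).$$

**Step 3:** Compute $g_t=F_t(y_t)$ and $\delta_t=a_t(g_t-h_t)$.

**Output:** the mean $\hat x$ of $y_1,\dots,y_n$.

---

Define $\varphi_I:C\to C$ by $\varphi_{\rm root}={\rm id}$ and $\varphi_{I_i}(y)=\varphi_I((1-\gamma_i)m_{i-1}+\gamma_iy)$. Unwinding (3.5) gives
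$$F_I=\mu_I^{-1}A\circ\varphi_I+\text{a known constant},\qquad\varphi_I(y)-\varphi_I(y')=\mu_I(y-y').\tag{3.6}$$
So every $F_I$ is monotone. Each iteration costs one projection step and two values of $A$ at points of $C$.

**Lemma 3.5.** *Let $\bar y_I$ and $\bar g_I$ be the means of $y_t$ and $g_t$ over an interval $I$ of the tree. Then $\bar g_I=F_I(\bar y_I)$ and*
$$\sum_{t\in I}a_t\langle y_t-u,g_t\rangle\ge W_I\langle\bar y_I-u,\bar g_I\rangle,\quad\forall u\in C .$$

*Proof.* Both claims are trivial for singletons. Suppose that they hold for the children $I_1,\dots,I_b$ of $I$. We have
$$m_i=(1-\gamma_i)m_{i-1}+\gamma_i\bar y_{I_i},\qquad v_i=(1-\gamma_i)v_{i-1}+\gamma_i\bar g_{I_i}.$$
Taking $y=\bar y_{I_i}$ in (3.5) shows that $v_i=F_I(m_i)$. For $i=b$ this is the first claim.

For $i\ge2$, expanding the pairings and using the monotonicity of $F_I$ gives
$$\begin{aligned}&(1-\gamma_i)\langle m_{i-1}-u,v_{i-1}\rangle+\gamma_i\langle\bar y_{I_i}-u,\bar g_{I_i}\rangle-\langle m_i-u,v_i\rangle\\&\qquad=\frac{1-\gamma_i}{\gamma_i}\langle m_i-m_{i-1},v_i-v_{i-1}\rangle\ge0 .\end{aligned}$$
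Multiplying by $\sigma_i$ and summing, we obtain
$$\sum_i\alpha_i\langle\bar y_{I_i}-u,\bar g_{I_i}\rangle\ge\sigma_b\langle\bar y_I-u,\bar g_I\rangle .$$
Since $W_{I_i}=\alpha_iW_I/\sigma_b$, the second claim follows. □

**Lemma 3.6.** *Assume (A1)–(A3). Let $u\in C$, $y_{n+1}=u$ and $\Lambda=L+2c^2M\Lambda_N$. Then*
$$\sum_{t=1}^n|\langle d_{t+1},\delta_t\rangle|\le\Lambda(1+\Gamma).$$

*Proof.* By (3.6),
$$\delta_t=a_t\widetilde T_td_t,\qquad\widetilde T_t=\int_0^1A'\big(\varphi_t(y_{t-1}+sd_t)\big)\,ds .$$
For $I=(\ell,r]$, put $T_I=A'(\varphi_I(y_\ell))$. If $I'$ is a child of $I$, then $T_{I'}=A'(\varphi_I(y))$ for some convex combination $y$ of $y_\ell,\dots,y_r$. Consequently,
$$\|T_{I'}-T_I\|\le M(\mu_I\omega_I)^\nu,\qquad\text{and likewise}\qquad\|\widetilde T_t-T_t\|\le M(\mu_t\omega_t)^\nu .$$

Let $\rho_I$ be the larger of $[\![(d_t)_{t\in I}]\!]$ and $[\![(d_{t+1})_{t\in I}]\!]$. Write
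$$\widetilde T_t=T_{\rm root}+\sum_{j=1}^J\big(T_{I_j(t)}-T_{I_{j-1}(t)}\big)+\big(\widetilde T_t-T_t\big).$$
The $j$-th difference is constant on each member of $\mathcal I_j$, and $a_t\le a_I$ for $t\in I$. Applying Lemma 2.3 (i) on each interval gives
$$\sum_t|\langle d_{t+1},\delta_t\rangle|\le L\rho^2+M\sum_{j=0}^Jb_{j+1}\sum_{I\in\mathcal I_j}a_I\mu_I^\nu\,\omega_I^\nu\rho_I^2 .\tag{3.7}$$

By (3.1) and Lemma 2.3 (ii),
$$\sum_{I\in\mathcal I_j}\omega_I^q\le2^j\Gamma,\qquad\sum_{I\in\mathcal I_j}\rho_I^q\le2c^q\Gamma .$$
Also $\omega_I^\nu\le\omega_I^{\nu'}$, because $\omega_I\le1$. Hölder's inequality and $2+\nu'\le q$ now bound the inner sum in (3.7) by
$$H_j(2^j\Gamma)^{\nu'/q}(2c^q\Gamma)^{2/q}\le2c^2\,2^jH_j(1+\Gamma).$$
Finally, $\rho^2\le1+\Gamma$. □

**Theorem 3.7.** *Assume (A1)–(A3). Run Algorithm 1 on the normalized problem with $\lambda=1/\Lambda$ and the rule of Lemma 3.3, or that of Lemma 3.4 where it applies. It uses at most $2N$ values of $A$, and*
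$$\operatorname{Gap}(\hat x)\le K\,(LR^2+MR^{2+\nu})\cdot\begin{cases}N^{-1},&\nu>\dfrac{q-2}{q+1},\\[8pt] N^{-\theta(\nu,q)+o(1)},&\nu\le\dfrac{q-2}{q+1}.\end{cases}$$
*The constant $K$ and the term $o(1)$ depend only on $\nu,q,c$ and $\beta$.*

*Proof.* Let $0<\lambda\le1/\Lambda$, $u\in C$ and $y_{n+1}=u$. Steps 2 and 3 give $\lambda a_tg_t=w_t+\lambda(\delta_t-\delta_{t-1})$. We use Lemma 3.5 at the root, summation by parts, (3.2) and Lemma 3.6:
$$\begin{aligned}\lambda W\langle\hat x-u,A\hat x\rangle&\le\lambda\sum_ta_t\langle y_t-u,g_t\rangle\\&=\sum_t\langle y_t-u,w_t\rangle-\lambda\sum_t\langle d_{t+1},\delta_t\rangle\\&\le K_0-\Gamma+\lambda\Lambda(1+\Gamma)\le K_0+1 .\end{aligned}$$
Thus
$$\operatorname{Gap}(\hat x)\le\frac{K_0+1}{\lambda W}\qquad\text{whenever }0<\lambda\le1/\Lambda .\tag{3.8}$$
Take $\lambda=1/\Lambda$, apply Lemma 3.1 and undo the normalization. □

**Remark 3.8.** The constants of $A$ need not be known. Given $\epsilon>0$, run the algorithm for $N=1,2,4,\dots$ with $\lambda=(K_0+1)/(\epsilon W)$, and stop when $\operatorname{Gap}(\hat x)\le\epsilon$. This test is a linear maximization over $C$, since $A\hat x=\bar g_{\rm root}$ is known.

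By (3.8), the test succeeds as soon as $8(K_0+1)\Lambda/N\le\epsilon$. Above the threshold, the total cost is therefore $O(1+(LR^2+MR^{2+\nu})/\epsilon)$ evaluations, with no knowledge of $L$, $M$ or $\nu$.

## 4. EXAMPLES AND LOWER BOUNDS

We first give a problem covered by Theorem 3.7, and then two examples showing that its exponents are optimal.

**Example 4.1.** Let $q>2$, let $\Omega\subset\mathbb R^d$ be bounded and open, and identify $E=W_0^{1,q}(\Omega)$ with a subspace of an $L_q$ space through its partial derivatives. Let
$$Ax=-\operatorname{div}(|\nabla x|^{q-2}\nabla x)+Sx-f,$$
where $f\in E^*$ and $S:E\to E^*$ is bounded, linear and monotone, but not necessarily symmetric. By Hölder's inequality, $A$ satisfies (A3) on bounded convex sets with $\nu=\min\{1,q-2\}>(q-2)/(q+1)$. Algorithm 1 with the explicit step (3.3) therefore has the rate $O(1/N)$ on every bounded closed convex set.

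For the rest of the section, $E$ is an infinite-dimensional UMD space and $C$ is its unit ball. An *$N$-step method* is any deterministic procedure that evaluates $A$ at $N$ adaptively chosen points of $E$ and returns $\hat x\in C$. Put
$$e_N(E,\nu)=\inf_{\text{methods}}\ \sup_A\ \operatorname{Gap}(\hat x),$$
where $A:E\to E^*$ ranges over monotone mappings that are $(\nu,1,1)$-smooth on $C$.

From now on $n=N+1\ge4$. We call $G:\mathbb R^n\to\mathbb R^n$ a *chain with margin $\gamma$* if:

- (C1) $G$ is monotone;
- (C2) whenever $x_j=0$ for all $j\ge t$, we have $G_j(x)=0$ for all $j>t$;
- (C3) there is $u\in[-3,3]^n$ such that $\langle x-u,G(u)\rangle\ge\gamma$ whenever $x_n=0$.

The next lemma is the usual resisting oracle argument; compare [6, 10].

**Lemma 4.2.** *Let $G$ be a chain with margin $\gamma$, and let $a>0$, $r\in\{2,q_E\}$ and $\Delta=n^{-1/r}/3$. For every $N$-step method there are $f_1,\dots,f_n\in E^*$ with $\|v\|_{r'}\le\|\sum_tv_tf_t\|\le2\|v\|_{r'}$ for all $v\in\mathbb R^n$, such that the monotone mapping*
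$$Ax=a\sum_tG_t(Qx)f_t,\qquad Qx=\big(\langle x,f_t\rangle/\Delta\big)_{t\le n},\tag{4.1}$$
*gives $\operatorname{Gap}_w(\hat x)\ge\gamma a\Delta$.*

*Proof.* Take $n(n+1)$ functionals from Lemma 2.2 and divide them into $n$ groups of size $n+1$. Treat the output as an $n$-th query $x^n$.

When the query $x^t$ arrives, choose $f_t$ in the span of the $t$-th group so that it annihilates $x^1,\dots,x^t$ and its coefficients have $\ell_{r'}$-norm one. All later $f_j$ will also annihilate $x^t$. By (C2), $Ax^t$ is thus determined by $f_1,\dots,f_t$, so the answers are consistent with (4.1). The norm estimates hold because the groups are disjoint.

The functional $\sum v_tf_t\mapsto\Delta\sum v_tu_t$ has norm at most $\Delta\|u\|_r\le1$. By the Hahn–Banach theorem and reflexivity, there is $\tilde u\in C$ with $Q\tilde u=u$. Since $(Q\hat x)_n=0$,
$$\langle\hat x-\tilde u,A\tilde u\rangle=a\Delta\langle Q\hat x-u,G(u)\rangle\ge\gamma a\Delta .\qquad\square$$

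**Example 4.3.** Consider the classical affine chain (cf. [6, 7])
$$G_j(x)=x_{j+1}-x_{j-1},\qquad x_0=1,\quad x_{n+1}=0 .$$
Its linear part is skew, and $u=(1,\dots,1)$ gives margin $1$. With $r=2$ and $a=\Delta/8$, the mapping (4.1) is affine and $\|A'\|\le1$. Hence
$$e_N(E,\nu)\ge\frac1{72(N+1)}.\tag{4.2}$$

**Example 4.4.** The second chain is a running minimum, smoothed at a scale proportional to the size of each coordinate. Let $\tau,\tau'$ be independent random variables with a fixed $C^\infty$ density supported in $[1,2]$. Put $\delta=1/(2n)$ and $S_0=2$. For $x\in\mathbb R^n$, define recursively
$$Z_j=\tau x_j+\delta\tau',\qquad B_j=\mathbb E(S_{j-1}-Z_j)_+,\qquad G_j(x)=-\mathbb E\big[\tau(S_{j-1}-Z_j)_+\big],$$
$$S_j=S_{j-1}-B_j-2\delta=\mathbb E\min\{S_{j-1},Z_j\}-2\delta .$$

**Lemma 4.5.** *The mapping $G$ of Example 4.4 is a $C^\infty$ chain with margin $1/16$. For every $\eta>0$ there is $K_\eta$, independent of $n$, such that on the cube $\|x\|_\infty\le6n$,*
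$$\|G'(x)\|_{\infty\to1}\le K_\eta n^\eta,\qquad\|G'(x)-G'(y)\|_{\infty\to1}\le K_\eta n^{\nu+\eta}\|x-y\|_\infty^\nu .$$

*Proof.* **Monotonicity.** Let $D$ denote the difference of a quantity between two points of $\mathbb R^n$. We use $(s_+-t_+)^2\le(s_+-t_+)(s-t)$, take expectations and apply Jensen's inequality. This gives
$$(DB_j)^2\le DB_j\,DS_{j-1}+DG_j\,Dx_j .$$
Since $DS_j=DS_{j-1}-DB_j$, it follows that
$$DG_j\,Dx_j\ge\tfrac12(DS_j)^2-\tfrac12(DS_{j-1})^2 .$$
Summing and using $DS_0=0$ proves (C1).

**Chain property and margin.** If $x_t=0$, then $S_t\le0$, and hence $S_j\le0$ for all $j\ge t$. If also $x_j=0$ for $j>t$, then $Z_j\ge\delta>S_{j-1}$, so $G_j(x)=0$. This proves (C2).

For $u=(3,\dots,3,1/4)$ we have $B_j=G_j(u)=0$ for $j<n$. Moreover $S_{n-1}\ge1$ and $Z_n\le3/4$, so $G_n(u)\le-1/4$. This proves (C3).

**Few coordinates are active.** Let $\|x\|_\infty\le6n$ and $w_j=|x_j|+\delta$, so that $|Z_j|\le2w_j$. If $B_j>0$, then $S_{j-1}>-2w_j$ and $S_{j-1}-B_j\in[-2w_j,2w_j]$. Consider the interval
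$$\big[S_{j-1}-B_j,\ \min\{S_{j-1},3w_j\}\big]\subset[S_j,S_{j-1}].$$
It has length at least $\min\{B_j,w_j\}$, and $|s|+\delta\le4w_j$ on it. Also $S_j\ge\min\{S_{j-1},-2w_j\}-2\delta$, which gives $S_n\ge-14n$. Therefore
$$\sum_j\min\{1,B_j/w_j\}\le4\int_{-14n}^2\frac{ds}{|s|+\delta}\le K\log n .\tag{4.3}$$

Let $\pi_j=\mathbb P(Z_j<S_{j-1})$, and let $p_j$ be the density of $Z_j$ at $S_{j-1}$. The function $U(s)=\mathbb E(s-Z_j/w_j)_+$ is nonnegative and nondecreasing. At $s=S_{j-1}/w_j$, the values of $U,U',U''$ are $B_j/w_j$, $\pi_j$, $w_jp_j$.

In $Z_j/w_j$, one of the coefficients of $\tau,\tau'$ has modulus at least $1/2$. So each derivative $U^{(k)}$, $k\ge1$, is bounded independently of $x$, $j$ and $n$.

Fix an integer $m\ge3$ and let $h>0$. At the points $s-kh$, $0\le k<m$, the Taylor polynomial of $U$ at $s$ of degree $m-1$ has modulus at most $U(s)+K_mh^m$. Interpolation at these points gives
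$$h^i|U^{(i)}(s)|\le K_m\big(U(s)+h^m\big),\qquad i=1,2 .$$
Take $h=U(s)^{1/m}$, or let $h\to0$ if $U(s)=0$. Together with the boundedness of $U'$ and $U''$, this yields
$$\pi_j+w_jp_j\le K_m\min\{1,B_j/w_j\}^{1-2/m}.$$
By Hölder's inequality, (4.3) and $w_j\ge\delta$,
$$\Pi:=\sum_j\pi_j\le K_mn^{2/m}\log n,\qquad P:=\sum_jp_j\le K_mn^{1+2/m}\log n .\tag{4.4}$$

**Derivatives.** The function $\chi(s)=\mathbb E(s-\delta\tau')_+$ is $C^\infty$, nondecreasing and convex. With $\chi$ and its derivatives evaluated at $S_{j-1}-\tau x_j$, we have
$$B_j=\mathbb E\chi,\qquad G_j=-\mathbb E[\tau\chi],\qquad\pi_j=\mathbb E\chi',\qquad p_j=\mathbb E\chi'' .$$
In particular, $G$ is $C^\infty$. Let dots denote derivatives along a line with direction $v$, where $\|v\|_\infty\le1$. Then
$$\dot S_j=(1-\pi_j)\dot S_{j-1}+\mathbb E[\tau\chi']v_j,\qquad\ddot S_j=(1-\pi_j)\ddot S_{j-1}-\mathbb E\big[\chi''\cdot(\dot S_{j-1}-\tau v_j)^2\big].$$
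By induction, $|\dot S_j|\le2$ and $|\ddot S_j|\le16P$. It follows that
$$|\dot G_j|\le8\pi_j,\qquad|\ddot G_j|\le32\pi_jP+32p_j .$$
Thus $\|\dot G\|_1\le8\Pi$ and $\|\ddot G\|_1\le32(1+\Pi)P$.

Choose $m>4/\eta$. By (4.4) and polarization, $\|G'\|\le K_\eta n^\eta$ and $\|G''\|\le K_\eta n^{1+\eta}$ on the cube. Consequently,
$$\|G'(x)-G'(y)\|_{\infty\to1}\le2K_\eta n^\eta\min\{1,n\|x-y\|_\infty\},$$
which implies the Hölder estimate. □

**Theorem 4.6.** *Let $E$ be an infinite-dimensional UMD space and let $0<\nu\le1$. Then*
$$\lim_{N\to\infty}\frac{\log\big(1/e_N(E,\nu)\big)}{\log N}=\min\Big\{1,\ \nu+\frac{2+\nu}{q_E}\Big\}.$$
*If $\nu>(q_E-2)/(q_E+1)$, then $Ne_N(E,\nu)$ stays between two positive constants. If $\nu<(q_E-2)/(q_E+1)$, then $Ne_N(E,\nu)\to\infty$. The same statements hold with $\operatorname{Gap}_w$ in place of $\operatorname{Gap}$.*

*Proof.* The space $E$ has cotype $q$ for every $q>q_E$. The upper bounds follow from Theorem 3.7 by taking $q$ close to $q_E$.

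For the lower bounds, apply Lemma 4.2 to Example 4.4 with $r=q_E$. We have $\|Qx\|_\infty\le2\|x\|/\Delta$, so $Q$ maps $C$ into the cube of Lemma 4.5. Also $\|\sum v_tf_t\|\le2\|v\|_1$. Hence (4.1) is $(\nu,L,M)$-smooth on $C$ with
$$L,M\le K_\eta\,a\,n^{\nu+\eta}\Delta^{-1-\nu}.$$
Choose $a$ so that the right side equals $1$. Every $N$-step method then has an admissible instance on which
$$\operatorname{Gap}_w(\hat x)\ge\frac{a\Delta}{16}\ge c_\eta\,n^{-\theta(\nu,q_E)-\eta},$$
where $c_\eta>0$ and $\eta>0$ is arbitrary. The bound (4.2) was also proved for $\operatorname{Gap}_w$. Since $\operatorname{Gap}_w\le\operatorname{Gap}$, all the assertions follow. □

## 5. CONCLUSION

For monotone variational inequalities on bounded sets, the rate $O(1/N)$ does not require 2-uniform convexity. In a UMD space it is attained from operator values as soon as the derivative is Hölder with exponent above $(q_E-2)/(q_E+1)$. Below this exponent no deterministic method attains it in infinite dimensions, and the optimal power of $N$ is given by (1.4).

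At the critical exponent we obtain only $N^{-1+o(1)}$. We have not treated randomized methods or the pseudo-monotone mappings considered in [4]. Outside the setting of Lemma 3.4, our upper bound counts evaluations of $A$ and says nothing about the cost of the projection rule.

## REFERENCES

[1] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon 12 (1976), 747–756.

[2] L.D. Popov, A modification of the Arrow–Hurwicz method for searching for saddle points, Mat. Zametki 28 (1980), 777–784.

[3] Y.V. Malitsky, V.V. Semenov, An extragradient algorithm for monotone variational inequalities, Cybern. Syst. Anal. 50 (2014), 271–277.

[4] P. Sunthrayuth, H. ur Rehman, P. Kumam, A modified Popov's subgradient extragradient method for variational inequalities in Banach spaces, J. Nonlinear Funct. Anal. (2021).

[5] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004), 229–251.

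[6] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153–175.

[7] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021), 1–35.

[8] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, Proc. STOC 2017.

[9] A. Jambulapati, K. Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627.

[10] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1–14.

[11] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462.

[12] Y. Malitsky, M.K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020), 1451–1472.

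[13] Y. Cai, H. Luo, C.-Y. Wei, W. Zheng, From average-iterate to last-iterate convergence in games: a reduction and its applications, 2025.

[14] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. ICML 2021.

[15] M. Beiglböck, M. Nutz, Martingale inequalities and deterministic counterparts, Electron. J. Probab. 19 (2014).

[16] D.J. Foster, A. Rakhlin, K. Sridharan, ZigZag: a new approach to adaptive online learning, arXiv:1704.04010.

[17] T. Hytönen, M. Veraar, R-boundedness of smooth operator-valued functions, Integral Equations Operator Theory 63 (2009), 373–402.

[18] T. Hytönen, J. van Neerven, M. Veraar, L. Weis, Analysis in Banach Spaces, Vols. I and II, Springer, 2016 and 2017.

[19] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976), 45–90.

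[20] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011), 2121–2159.

[21] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme, A trajectorial interpretation of Doob's martingale inequalities, Ann. Appl. Probab. 23 (2013), 1494–1505.
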